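# CONVERGENCE OF THE PROXIMAL POINT ALGORITHM CHARACTERIZES RIEMANNIAN METRICS ON SYMMETRIC SPACES OF NONCOMPACT TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a symmetric space of noncompact type carry an invariant Finsler metric given by a smooth, strictly convex norm, and fix $p>1$ and step sizes with $\sum\lambda_n^{1/(p-1)}=\infty$. We prove that the proximal point algorithm defined by the $p$-resolvent converges for every lower semicontinuous convex function with a minimizer if and only if the metric is Riemannian. For every other such metric there is a Lipschitz convex function with minimizers whose iterates tend to infinity. The same failure occurs in the cone of positive definite $N\times N$ matrices, $N\ge3$, with the Schatten $q$-metric, $1<q<\infty$, $q\neq2$. For bounded step sizes we also give an explicit smooth example on a homogeneous surface that is $2$-uniformly convex with parameter arbitrarily close to $1$.

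## 1. Introduction

Let $D$ be a nonempty closed convex subset of a Hilbert space, and let $Px$ be the point of $D$ nearest to $x$. Then

$$d(Px,z)\le d(x,z),\qquad z\in D. \tag{1.1}$$

This inequality holds in every complete CAT(0)-space. A larger class is formed by the *$p$-uniformly convex spaces with parameter $C$*, that is, the complete geodesic spaces in which

$$d(z,\gamma(t))^p\le(1-t)d(z,x)^p+t\,d(z,y)^p-Ct(1-t)d(x,y)^p$$

for every point $z$ and every geodesic $\gamma:[0,1]\to M$ from $x$ to $y$. The case $p=2$, $C=1$ is the CAT(0) condition.

Choi and Ji [7] introduced the *proximal point algorithm* in this class. Given a convex function $f:M\to(-\infty,\infty]$, always assumed not identically $\infty$, and a point $x_0$, it chooses

$$x_n\in\operatorname*{argmin}_{z\in M}\Big\{f(z)+\frac1{2\lambda_n}d(z,x_{n-1})^p\Big\},\qquad n\ge1. \tag{1.2}$$

We call $\{x_n\}$ a *proximal sequence*. Throughout, $p>1$, and the step sizes $\lambda_n>0$ satisfy

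$$\sum_{n\ge1}\lambda_n^{1/(p-1)}=\infty. \tag{1.3}$$

Each $x_n$ is a point nearest to $x_{n-1}$ in a sublevel set of $f$. So, wherever (1.1) holds, the distance from $x_n$ to each minimizer is nonincreasing. This underlies the convergence theorems for $p=2$ of Brézis and Lions [6] in Hilbert spaces, Ferreira and Oliveira [10] on Hadamard manifolds, and Bačák [2] in CAT(0)-spaces. The convergence is weak in general, and metric in locally compact spaces.

In $p$-uniformly convex spaces, Choi and Ji proved convergence when $M$ is bounded, $n/\sum_{i\le n}\lambda_i\to0$, and $f$ is *uniformly* convex. Later work includes [16], which uses symmetry of perpendicularity, and the study of descent methods in [17]. Inequality (1.1) is known to be restrictive [14, 15], and Ohta and Sturm [19] and Ohta [18] showed that convex gradient flows in non-Euclidean normed spaces need not be contractions. These facts obstruct the usual convergence proof, but do not by themselves disprove its conclusion.

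Our purpose is to show that the conclusion fails in finite-dimensional homogeneous spaces, and that its validity characterizes Riemannian geometry there. Among invariant Finsler metrics with smooth, strictly convex norm on a symmetric space of noncompact type, Bačák's theorem holds exactly for the Riemannian ones (Theorem 3.4). For any other such metric, any starting point and any step sizes satisfying (1.3), we construct a Lipschitz convex function with minimizers whose proximal sequence *escapes*, meaning that

$$d(x_0,x_n)\to\infty\qquad\text{and}\qquad\inf_n d(x_n,\operatorname{argmin}f)>0.$$

The construction also applies to the Schatten cones of [7, Example 2.6] with exponent different from $2$, already for $3\times3$ matrices (Corollary 3.5).

The proof combines two observations. In a non-Euclidean norm, a fine zigzag of exact projections can imitate a slightly oblique projection. This is related to the Blaschke–Kakutani characterization of ellipsoids [14]. In a hyperbolic plane, an arbitrarily small obliqueness lets nested convex sets push a point forever along a curve equidistant from a geodesic that they all contain. To pass from sets to a function we use rapidly decreasing slopes, a familiar device in convex counterexamples (compare [5]).

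Section 2 finds the required zigzags in non-Riemannian invariant metrics. Section 3 proves the characterization and its corollaries. Section 4 gives a two-dimensional example in which, for step sizes below any given bound, one smooth function produces escape from an open set of starting points.

## 2. Invariant Finsler metrics on symmetric spaces

For standard facts on symmetric spaces we refer to [9, 12]. Let $M$ be a simply connected Riemannian symmetric space of nonpositive curvature, with inner product $\langle\cdot,\cdot\rangle$, norm $|\cdot|$ and distance $\rho$. Fix $x_0\in M$. Let $G$ be the group generated by the transvections, $K$ the stabilizer of $x_0$, and $\mathfrak g=\mathfrak k\oplus\mathfrak p$ the Cartan decomposition, with involution $\theta$. Write

$$T_{x_0}M=\mathfrak p=\mathfrak p_0\oplus\mathfrak p_1\oplus\dots\oplus\mathfrak p_m,$$

where $\mathfrak p_0$ is the Euclidean factor and the other factors are irreducible and not flat. The space is of *noncompact type* if $\mathfrak p_0=0$. Rescaling the inner product on the factors changes neither $G$ nor the geodesics.

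An *invariant Finsler metric* will mean the $G$-invariant length metric $d$ defined by an $\operatorname{Ad}K$-invariant norm $\|\cdot\|$ on $\mathfrak p$ that is strictly convex and smooth (differentiable away from $0$). It is bi-Lipschitz equivalent to $\rho$. It is *Riemannian* if the norm comes from an inner product, and then $(M,d)$ is a Hadamard manifold.

For $v\ne0$, let $v^*\in\mathfrak p$ be the gradient of $\|\cdot\|$ at $v$. It depends continuously on $v$ and is unchanged by positive scaling of $v$. Moreover, $\langle v^*,u\rangle\le\|u\|$, with equality exactly when $u$ is a nonnegative multiple of $v$. Differentiating the invariance of the norm gives

$$\langle v^*,[X,v]\rangle=0\quad(X\in\mathfrak k),\qquad\text{and hence}\qquad[v,v^*]=0. \tag{2.1}$$

The second identity follows from the first by invariance of the Killing form on each nonflat factor.

**Example 2.1.** Let $\mathcal P_N$ be the cone of real or complex positive definite $N\times N$ matrices. At the identity, $\mathfrak p$ consists of the self-adjoint matrices, $\mathfrak p_0=\mathbb RI$, and $\mathfrak p_1$ consists of those of trace zero. For $1<q<\infty$, the Schatten norm defines the invariant Finsler metric

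$$d_q(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|_q .$$

For $1<q\le2$, this space is $2$-uniformly convex with parameter $q-1$; see [8] and [7, Example 2.6].

The description of geodesics in the next lemma is known (compare [4, 20]). We include a proof because we need the functions $b$.

**Lemma 2.2.** *Let $v\in T_xM$ with $\|v\|=1$. There is a smooth function $b$, convex along Riemannian geodesics, such that $db$ has dual norm $1$ everywhere and $b(\exp_xtv)=-t$. Its Riemannian Hessian is bounded independently of $x$ and $v$. Moreover, $d(x,\exp_xu)=\|u\|$ for all $u\in T_xM$, and $d$ and $\rho$ have the same geodesics.*

*Proof.* We may take $x=x_0$. Let $b$ be $|v^*|$ times the Riemannian Busemann function of the ray from $x_0$ with direction $v^*$. It is convex, its gradient at $x_0$ is $-v^*$, and the lower curvature bound of $M$ bounds its Hessian.

The stabilizer in $G$ of the endpoint of this ray acts transitively on $M$ and preserves $db$. Thus $b$ is smooth and $db$ has dual norm $1$ everywhere. By (2.1), $v$ and $v^*$ are tangent to a common flat, so $b(\exp_xtv)=-t\langle v^*,v\rangle=-t$.

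Since $b$ is $1$-Lipschitz for $d$, the curve $\exp_xtv$ is minimizing. Any unit speed minimizing curve $c$ from $x$ to $\exp_xsv$, $s>0$, satisfies $db(\dot c)=-1$ almost everywhere. By strict convexity, only one unit vector field $V$ satisfies $db(V)=-1$. It is invariant under the transitive group above, hence smooth. Therefore $c$ is its unique integral curve from $x$. □

Consequently $d$ and $\rho$ have the same convex functions. We call $b$, plus any constant, a *calibration* of the oriented geodesic $\exp_xtv$.

A plane $E\subset\mathfrak p$ is *hyperbolic* if $\exp_{x_0}E$ is totally geodesic and not flat. This surface then has constant negative curvature, and $[E,E]\subset\mathfrak k$ generates the rotations of $E$. A hyperbolic plane is *adapted* if $u^*$ is a positive multiple of $u$ for every nonzero $u\in E$.

A *zigzag* consists of an orthonormal basis $e,w$ of a hyperbolic plane and nonzero vectors $v_1,v_2\in\mathfrak p$ such that

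$$v_1+v_2=e,\qquad\langle v_i^*,w\rangle>0,\qquad\langle v_i^*,v_j\rangle>0\qquad(i,j=1,2). \tag{2.2}$$

**Lemma 2.3.** *Let $E$ be an adapted plane. If, for some $a\ne0$, the orthogonal projections of $a$ and $a^*$ onto $E$ are linearly independent, then there is a zigzag.*

*Proof.* Let $\bar a$ and $\bar\xi$ be these projections, normalized to length one. Let $e$ and $w$ be the unit vectors in the directions $\bar\xi+\bar a$ and $\bar\xi-\bar a$. They are orthonormal, and

$$\langle a,e\rangle>0,\qquad\langle a^*,e\rangle>0,\qquad\langle a^*,w\rangle>0,\qquad\langle a,w\rangle<0 .$$

Put $v_1=sa$ and $v_2=e-sa$. Then $v_1^*=a^*$, and $v_2^*\to e^*=\|e\|e$ as $s\downarrow0$. For small $s$ this gives all of (2.2) except $\langle v_2^*,w\rangle>0$.

Choose $X\in[E,E]$ with $[X,e]=w$. Applying (2.1) to $v_2$, we obtain

$$\frac{\langle v_2^*,w\rangle}{s}=\langle v_2^*,[X,a]\rangle\longrightarrow\|e\|\langle e,[X,a]\rangle=-\|e\|\langle w,a\rangle>0 .$$

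So the remaining inequality also holds for small $s$. □

**Lemma 2.4.** *Suppose that, for some $v\neq0$ and some $i\ge1$, the $\mathfrak p_i$-components of $v$ and $v^*$ are linearly independent. Then there is a zigzag.*

*Proof.* Let $\mathfrak a\subset\mathfrak p_i$ be maximal abelian, let $\alpha$ be a restricted root with dual vector $H_\alpha\in\mathfrak a$, and let $0\ne Y\in\mathfrak g_\alpha$. With the notation $Y^\pm=Y\pm\theta Y$, we have $Y^+\in\mathfrak k$, $Y^-\in\mathfrak p_i\cap\mathfrak a^\perp$, and

$$[Y^+,H]=-\alpha(H)Y^-,\qquad H\in\mathfrak a. \tag{2.3}$$

The vectors $H_\alpha$ and $Y^-$ span a hyperbolic plane. Call all planes obtained in this way, for all choices of $\mathfrak a$, *root planes*.

We first show that root planes are adapted. Extend $\mathfrak a$ to a maximal abelian subspace $\mathfrak a'\subset\mathfrak p$. By (2.1), $u^*\in\mathfrak a'$ for regular $u\in\mathfrak a'$, and hence for all nonzero $u\in\mathfrak a'$ by continuity. The reflection of $\mathfrak a'$ in $H_\alpha^\perp$ is induced by some $k\in K$. The map $-\operatorname{Ad}k$ preserves both norms and fixes $H_\alpha$, so it fixes $H_\alpha^*$. Therefore $H_\alpha^*$ is a multiple of $H_\alpha$, necessarily a positive one. Rotating the root plane gives the same conclusion for its other vectors.

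Let $a,b$ be the two components in the hypothesis. They commute by (2.1). Let $\mathcal N\subset\Lambda^2\mathfrak p_i$ be the orthogonal complement of the bivectors of all root planes. It is invariant under $K$, hence under $\mathfrak k$. By Lemma 2.3 it suffices to prove that $a\wedge b\notin\mathcal N$.

Suppose that $a\wedge b\in\mathcal N$. Choose $\mathfrak a$ containing $a,b$, a root $\alpha$ with $\alpha(a)\ne0$, and $0\neq Y\in\mathfrak g_\alpha$. Put $c=b-\alpha(b)a/\alpha(a)$. Then $c\ne0$, $\alpha(c)=0$ and $c\wedge a\in\mathcal N$. Applying $Y^+$ and using (2.3), we get

$$c\wedge Y^-\in\mathcal N. \tag{2.4}$$

The span of the roots not orthogonal to $\alpha$ is preserved by the reflections in those roots, and also by the reflections in roots orthogonal to $\alpha$. Since the root system is irreducible, this span is the whole dual of $\mathfrak a$. Hence there is a root $\beta$ with $\langle\alpha,\beta\rangle<0$ and $\beta(c)\ne0$.

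Take $0\ne Z\in\mathfrak g_\beta$. Then $W=[Z,Y]\in\mathfrak g_{\alpha+\beta}$ is nonzero, because the raising operator of a finite-dimensional $\mathfrak{sl}_2$-module is injective on negative weight spaces. Applying $Z^+$ to (2.4) gives

$$-\beta(c)\,Z^-\wedge Y^-+c\wedge\big(W^-+[\theta Z,Y]^-\big)\in\mathcal N .$$

Here $Y^-,Z^-,W^-$ are orthogonal to $\mathfrak a$. Also $[\theta Z,Y]^-\perp W^-$, since $[\theta Z,Y]\in\mathfrak g_{\alpha-\beta}$ and $\alpha-\beta\ne\pm(\alpha+\beta)$. The inner product of the displayed bivector with $H_{\alpha+\beta}\wedge W^-$ is therefore $\beta(c)|W^-|^2\ne0$. This contradicts the definition of $\mathcal N$. □

**Proposition 2.5.** *If $M$ is of noncompact type and $d$ is not Riemannian, then there is a zigzag, possibly after rescaling the inner product on the factors.*

*Proof.* Write $a_i$ for the $\mathfrak p_i$-component of $a$. By Lemma 2.4 we may assume that $(a^*)_i=\nu_i(a)a_i$ whenever $a_i\ne0$. Spheres in $\mathfrak p_i$ are connected, so $\|a\|$ depends only on $|a_1|,\dots,|a_m|$. The same is then true of $\nu_i(a)$. Moreover $\nu_i(a)>0$, because $t\mapsto\|a+(t-1)a_i\|$ is even, convex and, by strict convexity, not constant on $[-1,1]$.

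Choose a root plane in each factor, and homotheties from $\mathbb H^2$ onto the corresponding surfaces, matching base points. Let $\iota_i:\mathbb R^2\to\mathfrak p_i$ be their differentials and put $\iota=(\iota_1,\dots,\iota_m)$. The diagonal surface is totally geodesic, so $E=\iota\mathbb R^2$ is hyperbolic.

The numbers $\nu_i(\iota u)$ do not depend on the unit vector $u$. Multiply the inner product on each $\mathfrak p_i$ by the corresponding number. Then $E$ is adapted. From now on, $a^*$ and $\nu_i$ refer to the new inner product.

If $\nu_1(a)=\dots=\nu_m(a)$ whenever all $a_i\neq0$, then $a^*$ is always parallel to $a$, and $d$ is Riemannian. Hence there are lengths $t_i=|a_i|>0$ for which the $\nu_i$ are not all equal. Let $\nu$ be their maximum, and let $u_1,u_2$ be an orthonormal basis of $\mathbb R^2$. Choose $a_i$ of length $t_i$ in the direction $\iota_iu_1$ if $\nu_i=\nu$, and in the direction $\iota_iu_2$ otherwise. Then

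$$\langle a^*,\iota u_1\rangle=\nu\langle a,\iota u_1\rangle>0,\qquad\langle a^*,\iota u_2\rangle<\nu\langle a,\iota u_2\rangle .$$

Thus the projections of $a$ and $a^*$ onto $E$ are independent, and Lemma 2.3 applies. □

## 3. Convergence and divergence of the proximal point algorithm

We first show that the function values always converge. The next proposition extends a result of Güler [11] for Hilbert spaces. It also removes the diameter bound from [7, Theorem 3.5], whose step size condition implies (1.3). Put

$$\mu_n=(2\lambda_n/p)^{1/(p-1)},$$

so that $\sum\mu_n=\infty$.

**Proposition 3.1.** *Let $f$ be a convex function on a geodesic space. Under (1.3), every proximal sequence satisfies $f(x_n)\to\inf f$.*

*Proof.* Let $f(z)<\infty$, and put $s_n=d(x_{n-1},x_n)$, $r_n=d(x_n,z)$ and $a_n=(s_n/\mu_n)^{p-1}$. In (1.2), compare $x_n$ with nearby points on geodesics from $x_n$ to $z$ and to $x_{n-1}$. This gives, for $n\ge2$,

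$$f(x_n)-f(z)\le a_nr_n,\qquad a_ns_n\le f(x_{n-1})-f(x_n).$$

In particular, the values are nonincreasing.

Suppose that $f(x_n)\ge f(z)+\eta$ for all $n$, where $\eta>0$. Then $\sum a_ns_n<\infty$ and $a_n\ge\eta/r_n$, so $\sum s_n/r_n<\infty$. Since $r_{n-1}\ge r_n(1-s_n/r_n)$, the sequence $\{r_n\}$ is bounded. Hence $\inf_{n\ge2} a_n>0$, and $\sum a_ns_n=\sum\mu_na_n^{p/(p-1)}=\infty$. This is a contradiction. □

We return to the setting of Section 2 and turn a zigzag into an infinite polygon.

**Lemma 3.2.** *Suppose that there is a zigzag. Then there exist a complete geodesic $\ell$, constants $0<\kappa<1$, $\delta>0$, $L\ge1$, a unit speed curve $\gamma:[0,\infty)\to(M,d)$ starting at $x_0$, times $0=t_0<t_1<\cdots\to\infty$ with $t_k-t_{k-1}\le\delta$, and $L$-Lipschitz convex functions $g_k$, $k\ge1$, with the following properties.*

(i) *The side $\gamma|_{[t_{k-1},t_k]}$ is a geodesic segment. Near this side, $g_k$ equals a calibration of it, and $g_k(\gamma(t_k))=0$.*

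(ii) *We have $g_k(\gamma(t))\le-\kappa\min\{t-t_k,\delta\}$ for $t\ge t_k$, and $g_k\le-\kappa\delta$ on $\ell$.*

(iii) *We have $d(x_0,\gamma(t))\to\infty$, and the image of $\gamma$ has positive distance from $\bigcap_k\{g_k\le0\}$.*

*Proof.* **Step 1: a convex set.** Let $e,w,v_1,v_2$ be the zigzag, and let $\Sigma$ be the totally geodesic surface tangent to $e,w$. By (2.2), each $v_k^*$ pairs positively with both $e$ and $w$. Fix $\phi>0$ so small that each also pairs positively with $w\cos\phi-e\sin\phi$. Let $T$ be the convex cone generated by this vector and $e$. Choose $0<\kappa<1$ with

$$\langle v_k^*,u\rangle\ge3\kappa|u|\quad(u\in T),\qquad\langle v_k^*,v_j\rangle\ge3\kappa\|v_j\|\qquad(j,k=1,2). \tag{3.1}$$

Identify $\Sigma$, up to scale, with the upper half-plane, so that $x_0=(\cos\phi,\sin\phi)$ and $e,w$ point in the directions $-(\cos\phi,\sin\phi)$ and $(-\sin\phi,\cos\phi)$. Put

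$$\ell=\{z\in\Sigma:z_1=0\},\qquad Q=\{z\in\Sigma:\ 0\le z_1\le\cos\phi,\ z_2\ge z_1\tan\phi\}.$$

The set $Q$ is the intersection of two hyperbolic half-planes and a closed tube around $\ell$. It is therefore closed and convex in $M$. Its tangent cone at $x_0$ is $T$.

Let $\tau_s\in G$ be the transvections along $\ell$, parametrized so that $s\mapsto\tau_sx_0$ has initial velocity $e$. For $s>0$ they act on the half-plane as Euclidean contractions towards the origin. Thus the sets $\tau_sQ$ decrease to $\ell$ as $s\to\infty$, and $\rho(x_0,\tau_sx_0)$ increases strictly to infinity.

**Step 2: the polygon.** For small $\varepsilon>0$ put

$$y_0=x_0,\qquad y_1=\exp_{x_0}(\varepsilon v_1),\qquad y_{k+2}=\tau_\varepsilon y_k .$$

Let $\gamma$ be the geodesic polygon through these points, parametrized by $d$-length, with $\gamma(t_k)=y_k$. All of $\gamma$ lies within $O(\varepsilon)$ of the forward orbit $\{\tau_sx_0:s\ge0\}\subset Q$. For $k=1,2$, let $b_k$ be the calibration of the $k$-th side with $b_k(y_k)=0$.

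Let $B_r$ be the closed $\rho$-ball of radius $r$ about $x_0$. We claim that if $r$ is small, and then $\varepsilon$ is small enough, the following hold for $k=1,2$:

$$b_k(y)\le\tfrac12\kappa r-2\kappa\rho(x_0,y)\qquad\text{for }y\in Q\cap B_r, \tag{3.2}$$

$$b_k(\gamma(t))\le-\kappa(t-t_k)\qquad\text{if }t\ge t_k\text{ and }\gamma(t)\in B_r. \tag{3.3}$$

To see this, use normal coordinates at $x_0$. Since $y_2=\varepsilon e+O(\varepsilon^2)$ and $v_1+v_2=e$, the unit tangent of the $k$-th side tends to $v_k/\|v_k\|$ as $\varepsilon\to0$. By continuity of $v\mapsto v^*$ and the Hessian bound in Lemma 2.2, $db_k$ is uniformly as close as we wish to $-\langle v_k^*,\cdot\rangle$ on $B_{3r}$, once $r$ and $\varepsilon$ are small. Also $b_k(x_0)=O(\varepsilon)$. Integrating along radial segments of $Q$ and using (3.1) gives (3.2).

Next suppose that $\gamma(t)\in B_r$ lies on side $2j+1$ or $2j+2$. Then $\rho(x_0,\tau_{j\varepsilon}x_0)\le2r$. By Step 1, $\gamma([0,t])\subset B_{3r}$ and $j\varepsilon=O(r)$. Every tangent of this arc is therefore close to $v_1/\|v_1\|$ or $v_2/\|v_2\|$. By (3.1), $(b_k\circ\gamma)'\le-\kappa$ almost everywhere on $[0,t]$, which gives (3.3).

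We also require $3r\le\rho(x_0,\ell)$.

**Step 3: the functions.** Choose $L_0$ with $d\le L_0\rho$, and consider the convex function

$$h(y)=(L_0+2)\rho(y,Q)-\kappa r .$$

For $y\in B_r$, its $\rho$-nearest point $y'$ in $Q$ lies in $B_r$, and $\rho(x_0,y')\ge\rho(x_0,y)-\rho(y,Q)$. Hence (3.2) implies

$$b_k(y)\le\tfrac12\kappa r-2\kappa\rho(x_0,y)+(L_0+2)\rho(y,Q).$$

In particular, $b_k\le h$ on $B_r\setminus B_{3r/4}$. For $k=1,2$ define

$$g_k=\max\{b_k,h\}\ \text{ on }B_r,\qquad g_k=h\ \text{ outside }B_r .$$

These functions are Lipschitz and locally convex, hence convex. Put $g_{k+2}=g_k\circ\tau_\varepsilon^{-1}$ and $\delta=r/2$.

For small $\varepsilon$, all sides have length at most $\delta$, and $h\le-\kappa\delta$ on $\gamma$. By periodicity it suffices to check (i) and (ii) for $k=1,2$. On the $k$-th side $b_k\ge0>h$, which gives (i). Property (ii) follows from (3.3), the bound for $h$ on $\gamma$, and the equality $g_k=h=-\kappa r$ on $\ell$.

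Finally, if $g_k(y)\le0$ for all $k$, then $\rho(y,\tau_{j\varepsilon}Q)\le r$ for all $j\ge0$. By compactness, $\rho(y,\ell)\le r$. On the other hand,

$$\rho(\gamma(t),\ell)\ge\rho(x_0,\ell)-O(\varepsilon)\ge2r .$$

Together with Step 1, this proves (iii). □

**Theorem 3.3.** *Suppose that $(M,d)$ has a zigzag. For every $p>1$, every sequence $\{\lambda_n\}$ satisfying (1.3), and every starting point, there is a Lipschitz convex function $f\ge0$, vanishing on a complete geodesic, whose proximal sequence is unique and escapes.*

*Proof.* By homogeneity, let the starting point be $x_0$. Take the objects of Lemma 3.2. Since $\sum\mu_n=\infty$, we can choose integers $0=n_0<n_1<\cdots$ so that the numbers

$$\sigma_k=\Bigg(\frac{t_k-t_{k-1}}{\sum_{n_{k-1}<n\le n_k}\mu_n}\Bigg)^{p-1}$$

satisfy $\sigma_{k+1}\le\min\{\kappa/2,1/L\}\,\sigma_k$. Let $\varphi:[0,\infty)\to(0,\infty)$ be the continuous function that has slope $-\sigma_k$ on $[t_{k-1},t_k]$ and tends to $0$. Then

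$$\varphi(t_k)\le2\delta\sigma_{k+1}\le\kappa\delta\sigma_k. \tag{3.4}$$

Define

$$f_k=\varphi(t_k)+\sigma_kg_k,\qquad f=\sup\{0,f_1,f_2,\dots\}.$$

By (ii) and (3.4), $f=0$ on $\ell$. Thus $f$ is finite, convex and $L\sigma_1$-Lipschitz, and

$$\ell\subset\operatorname{argmin}f\subset\bigcap_k\{g_k\le0\}. \tag{3.5}$$

We claim that $f\circ\gamma=\varphi$. By (i), $f_k\circ\gamma=\varphi$ on $[t_{k-1},t_k]$. For $t<t_{k-1}$, the inequality $L\sigma_k\le\sigma_{k-1}$ gives

$$f_k(\gamma(t))\le\varphi(t_{k-1})+L\sigma_k(t_{k-1}-t)\le\varphi(t).$$

For $t_k\le t\le t_k+\delta$, property (ii) and $\sigma_{k+1}\le\kappa\sigma_k$ give

$$f_k(\gamma(t))\le\varphi(t_k)-\kappa\sigma_k(t-t_k)\le\varphi(t).$$

For larger $t$, (ii) and (3.4) give $f_k(\gamma(t))\le0$. This proves the claim.

Now let $x=\gamma(t)$ with $t_{k-1}\le t<t_k$, and let $z=\exp_xu$ be arbitrary. By convexity and (i),

$$f(z)\ge f_k(z)\ge f(x)+\sigma_k\,dg_k(u)\ge f(x)-\sigma_kd(x,z). \tag{3.6}$$

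The last inequality is strict unless $u$ is a nonnegative multiple of the direction of the side. Equality holds throughout if $z=\gamma(t+s)$ with $0\le s\le t_k-t$.

The function $s\mapsto-\sigma_ks+s^p/(2\lambda_n)$ on $[0,\infty)$ has its unique minimum at $s=\mu_n\sigma_k^{1/(p-1)}$. Therefore, if $x_{n-1}=\gamma(t)$ and $t+\mu_n\sigma_k^{1/(p-1)}\le t_k$, the unique solution of (1.2) is

$$x_n=\gamma\big(t+\mu_n\sigma_k^{1/(p-1)}\big).$$

By the definition of $\sigma_k$, the steps with $n_{k-1}<n\le n_k$ cover exactly the $k$-th side. By induction, the proximal sequence moves forward along $\gamma$, with $x_{n_k}=\gamma(t_k)$. It escapes by (iii) and (3.5). □

**Theorem 3.4.** *Let $M$ be a symmetric space of noncompact type with an invariant Finsler metric $d$, given by a smooth, strictly convex norm. Fix $p>1$, step sizes satisfying (1.3), and $x_0\in M$. The following are equivalent.*

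(a) *The metric $d$ is Riemannian.*

(b) *For every lower semicontinuous convex function with a minimizer, every proximal sequence from $x_0$ converges to a minimizer.*

(c) *For every Lipschitz convex function with a minimizer, every proximal sequence from $x_0$ is bounded.*

(d) *For every Lipschitz convex function $f$ with a minimizer, every proximal sequence from $x_0$ satisfies $\inf_nd(x_n,\operatorname{argmin}f)=0$.*

*Proof.* Assume (a). We follow the standard argument [2, 10]. The point $x_n$ is the projection of $x_{n-1}$ onto $\{f\le f(x_n)\}$. By (1.1), $d(x_n,z)$ is nonincreasing for every minimizer $z$. So the sequence has a cluster point, which is a minimizer by Proposition 3.1 and lower semicontinuity. Taking $z$ to be this point proves (b).

Clearly (b) implies (c) and (d). If (a) fails, Proposition 2.5 and Theorem 3.3 show that both (c) and (d) fail. □

**Corollary 3.5.** *Let $N\ge3$ and $1<q<\infty$, $q\ne2$. Then the conclusion of Theorem 3.3 holds in $(\mathcal P_N,d_q)$. In particular, for every $0<C<1$, it holds in a six-dimensional $2$-uniformly convex space with parameter $C$.*

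*Proof.* For $a=\operatorname{diag}(2,1,0,\dots,0)$, the vector $a^*$ is a positive multiple of $\operatorname{diag}(2^{q-1},1,0,\dots,0)$. Their traceless parts are parallel only if $2^{q-1}=2$. Hence Lemma 2.4 gives a zigzag. For the last assertion, take real $3\times3$ matrices and $q=1+C$ in Example 2.1. □

The assumption of symmetry can be replaced by irreducibility. Ivanov and Lytchak [13] proved that a $C^\infty$, strongly convex, reversible Finsler metric that is nonpositively curved in the sense of Busemann is a Berwald metric, affinely equivalent to a Riemannian metric $g$ of nonpositive curvature. In particular, its norms are preserved by the parallel transport of $g$.

**Corollary 3.6.** *Let $M$ be a complete, simply connected Finsler manifold of this kind, and suppose that its holonomy group acts irreducibly. Then statements* (a)–(d) *of Theorem 3.4 are equivalent.*

*Proof.* The implications (a) ⇒ (b) ⇒ (c), (d) are proved as before. For the converse we use Szabó's argument [22]. If the metric is not Riemannian, the holonomy group is not transitive on the unit sphere of $g$. By the Berger–Simons theorem [21], $(M,g)$ is then an irreducible symmetric space of rank at least two, necessarily of noncompact type. The norms are parallel, so they are invariant under transvections. Theorem 3.4 applies. □

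*Remark* 3.7. By (3.6), the descending slope of $f$ at $\gamma(t)$ equals $\sigma_k$ for $t_{k-1}\le t<t_k$. Traversing the $k$-th side with speed $\sigma_k^{1/(p-1)}$ therefore gives a $p$-curve of maximal slope in the sense of [1]. So the same function has an unbounded gradient curve.

*Remark* 3.8. The set of minimizers in Theorem 3.3 has to be unbounded. Otherwise convexity and local compactness would make all sublevel sets bounded. We do not decide whether bounded proximal sequences converge in these spaces. Nor do we classify metrics on spaces with a Euclidean factor; in particular, the case $N=2$ of Corollary 3.5 is not covered.

## 4. A $2$-uniformly convex surface

The function in Theorem 3.3 depends on the step sizes and the starting point, and it is not smooth. Outside the class of symmetric spaces there is an explicit smooth example in dimension two.

**Theorem 4.1.** *Let $0<C<1$. There are a complete, homogeneous, $C^\infty$ Finsler surface $U$ that is $2$-uniformly convex with parameter $C$, and a $C^\infty$ convex function $f$ on $U$ with minimizers, having the following property. For every $p>1$ and $\Lambda>0$ there is a nonempty open set of starting points from which every proximal sequence with $\lambda_n\le\Lambda$ and (1.3) escapes.*

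*Proof.* For small $\varepsilon>0$, let $\|\cdot\|$ be the norm on $\mathbb R^2$ whose dual norm is

$$\|\xi\|_*=\big((\xi_1^2+\xi_2^2)^2+4\varepsilon\xi_1^3\xi_2\big)^{1/4}.$$

Give $U=\{z\in\mathbb R^2:z_2>0\}$ the Finsler metric $\|dz\|/z_2$. It is complete, and invariant under horizontal translations and dilations. As $\varepsilon\to0$ it tends smoothly to the hyperbolic metric. By homogeneity, its flag curvature is at most $-1/4$ for small $\varepsilon$. By the Cartan–Hadamard theorem [3], all geodesics are minimizing, and the distance $r$ from any point is smooth away from that point.

**Step 1: uniform convexity.** Consider a unit speed geodesic with velocity $V$. Let $u=\nabla r$, let $g_u$ be the fundamental tensor, and put $S=g_u(V,V)-g_u(u,V)^2$. With the coefficients $\Gamma^i_{jk}$ of the Chern connection, we have $\dot r=g_u(u,V)$ and $\ddot r=H-R$, where

$$H=\big(\partial_j\partial_kr-\Gamma^i_{jk}(u)\partial_ir\big)V^jV^k,\qquad R=g_{il}(u)u^l\big(\Gamma^i_{jk}(V)-\Gamma^i_{jk}(u)\big)V^jV^k .$$

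Under our curvature bound, the Hessian comparison theorem [23] states that $H\ge\frac12\coth(r/2)\,S$.

The term $R$ is even in $V$ and vanishes at $V=u$. Its first derivative in $V$ also vanishes there, because $\partial_{V^j}\big(\Gamma^i_{kl}(V)V^kV^l\big)=2\Gamma^i_{jk}(V)V^k$. By homogeneity, $R$ depends only on the directions of $u$ and $V$, and it tends to $0$ in $C^2$ as $\varepsilon\to0$. Since $S$ is comparable to the squared sine of the angle between these directions, $|R|\le o(1)S$ uniformly.

Using $\frac12\coth(r/2)\ge\max\{1/2,1/r\}$, we obtain

$$\tfrac12(r^2)''=\dot r^2+r\ddot r\ge(1-o(1))\,g_u(V,V)\ge C$$

for small $\varepsilon$. Along geodesics through the center of $r$, we have $\frac12(r^2)''=1$. Hence $U$ is $2$-uniformly convex with parameter $C$.

**Step 2: the function.** For $m\ge4$ put

$$f(z)=\frac{\chi(z_1)}{z_2},\qquad\chi(t)=\begin{cases}t^me^{-1/t},&t>0,\\0,&t\le0.\end{cases}$$

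This function is $C^\infty$, and its minimizers form the set $\{z_1\le0\}$.

Write the velocity of a unit speed geodesic as $\dot z=z_2v$, and let $\xi$ be the norming functional of $v$. Then

$$v=\big(\xi_1|\xi|^2+3\varepsilon\xi_1^2\xi_2,\ \xi_2|\xi|^2+\varepsilon\xi_1^3\big). \tag{4.1}$$

Hamilton's equations for $z_2\|P\|_*$, with $P=\xi/z_2$, give $\dot\xi=\xi_1(v_2,-v_1)$. Consequently,

$$\dot v=v_1\big((v_2,-v_1)+O(\varepsilon)\big). \tag{4.2}$$

Where $z_1>0$, put $A=z_2v_1(\log\chi)'(z_1)$, so that $\dot f/f=A-v_2$. Since $m\ge4$, we have $(\log\chi)''\ge-\frac12((\log\chi)')^2$. Then (4.2) yields

$$\frac{\ddot f}{f}=(A-v_2)^2+\dot A-\dot v_2\ge\frac12A^2+v_1^2+v_2^2-O(\varepsilon)(1+|A|)>0$$

for small $\varepsilon$, independently of $m$. Thus $f$ is convex. Fix such an $\varepsilon$, small enough also for Step 1.

**Step 3: escape.** Put $\psi=z_1/z_2$ and $W=\{\psi\ge2/\varepsilon\}$. Along a unit speed geodesic,

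$$\dot\psi=v_1-\psi v_2 .$$

We claim that, for $m$ large and $s_0$ small, a proximal step of length at most $s_0$ cannot lead from $W$ to its complement.

Suppose that it does. At the last point of the step that lies in $W$, we have $\psi=2/\varepsilon$ and $\dot\psi\le0$. At the endpoint, $0<\psi<2/\varepsilon$ if $s_0$ is small. By the first order condition in (1.2), the covector $\xi$ at the endpoint is a positive multiple of $-df$, and hence of $(-1,\eta)$, where

$$0<\eta=\frac1{z_2(\log\chi)'(z_1)}\le\frac\psi m\le\frac2{m\varepsilon}.$$

By (4.1) and (4.2), $v=(-1,-\varepsilon)+O(s_0+1/(m\varepsilon))$ along the whole step. At its last point in $W$, the derivative $\dot\psi$ is therefore arbitrarily close to $-1+(2/\varepsilon)\varepsilon=1$. This contradiction proves the claim. Fix $m$ and $s_0$ accordingly.

The open set

$$\Omega=\{\psi>2/\varepsilon,\ 2\Lambda f<s_0^p\}$$

is nonempty, since $f\to0$ as $z\to0$ along the line $\psi=4/\varepsilon$. If $x_0\in\Omega$, then (1.2) gives $d(x_{n-1},x_n)^p\le2\Lambda f(x_0)<s_0^p$. Hence all iterates lie in $W$.

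By Proposition 3.1, $f(x_n)\to0$. Since $W$ is closed and $f>0$ on $W$, the sequence leaves every compact set, so $d(x_0,x_n)\to\infty$. Finally, $W$ has positive distance from $\{z_1\le0\}$ in the hyperbolic metric, and hence also in $d$. So the sequence escapes. □

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, Basel, 2008.

[2] M. Bačák, *The proximal point algorithm in metric spaces*, Israel J. Math. **194** (2013), 689–701.

[3] D. Bao, S.-S. Chern, and Z. Shen, *An Introduction to Riemann–Finsler Geometry*, Springer, New York, 2000.

[4] R. Bhatia, *On the exponential metric increasing property*, Linear Algebra Appl. **375** (2003), 211–220.

[5] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. **195** (2022), 553–603.

[6] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329–345.

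[7] B. J. Choi and U. C. Ji, *The proximal point algorithm in uniformly convex metric spaces*, Commun. Korean Math. Soc. **31** (2016), 845–855.

[8] C. Conde, *Nonpositive curvature in p-Schatten class*, J. Math. Anal. Appl. **356** (2009), 664–673.

[9] P. Eberlein, *Geometry of Nonpositively Curved Manifolds*, University of Chicago Press, Chicago, 1996.

[10] O. P. Ferreira and P. R. Oliveira, *Proximal point algorithm on Riemannian manifolds*, Optimization **51** (2002), 257–270.

[11] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[12] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, New York, 1978.

[13] S. Ivanov and A. Lytchak, *Rigidity of Busemann convex Finsler metrics*, Comment. Math. Helv. **94** (2019), 855–868.

[14] S. Kakutani, *Some characterizations of Euclidean space*, Jpn. J. Math. **16** (1939), 93–97.

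[15] M. Kell, *Symmetric orthogonality and non-expansive projections in metric spaces*, Manuscripta Math. **161** (2020), 141–159.

[16] F. Lauster and D. R. Luke, *Convergence of proximal splitting algorithms in CAT(κ) spaces and beyond*, Fixed Point Theory Algorithms Sci. Eng. (2021), Paper No. 13.

[17] D. R. Luke, T. Pinta, and Q. Yan, *First-order analysis of optimization in uniformly convex metric spaces: directional subderivatives and basic descent*, arXiv:2607.20677.

[18] S. Ohta, *How does the contraction property fail for convex functions on normed spaces?*, arXiv:2311.15152.

[19] S. Ohta and K.-T. Sturm, *Non-contraction of heat flow on Minkowski spaces*, Arch. Ration. Mech. Anal. **204** (2012), 917–944.

[20] P. Planche, *Structures de Finsler invariantes sur les espaces symétriques*, C. R. Acad. Sci. Paris Sér. I Math. **321** (1995), 1455–1458.

[21] J. Simons, *On the transitivity of holonomy systems*, Ann. of Math. (2) **76** (1962), 213–234.

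[22] Z. I. Szabó, *Positive definite Berwald spaces*, Tensor (N.S.) **35** (1981), 25–39.

[23] B. Y. Wu and Y. L. Xin, *Comparison theorems in Finsler geometry and their applications*, Math. Ann. **337** (2007), 177–196.
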